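\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal M}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\cite}{\citet}
\DeclareMathOperator*{\argmax}{arg\,max}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Choquet regularization beyond the linear--quadratic case}
\author{Claude}
\date{Autonomous unpublished manuscript}
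\maketitle

\begin{abstract}
We solve the Choquet-regularized exploratory control problem of \cite{HWZ23} for nonlinear dynamics, non-concave rewards and multi-dimensional, possibly constrained actions. Under conditions that allow a controlled, unbounded and degenerate volatility, the value function is the unique classical solution of an explicit Hamilton--Jacobi--Bellman equation. An optimal action is sampled by adding a random linear term to the classical Hamiltonian and maximizing. For a scalar state, Lipschitz dependence on the state is enough, and we show that no H\"older condition can replace it. In the linear--quadratic (LQ) case we obtain the solution in all dimensions, under a condition on the discount rate that is necessary and sufficient.
\end{abstract}

\noindent\textsc{Keywords}: Reinforcement learning, Choquet integrals, maximal correlation, exploration, degenerate HJB equation, linear--quadratic control.

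\section{Introduction}

In continuous-time reinforcement learning (RL), an agent explores by drawing actions from a distribution, and a regularizer rewards the spread of that distribution. \cite{WZZ20} use the differential entropy for this purpose and find that the optimal sampler is a Gibbs measure. \cite{TZZ22} prove that the resulting Hamilton--Jacobi--Bellman (HJB) equation has a classical solution when it is uniformly elliptic. \cite{RZ21} treat general exploration rewards on finite action sets, also under uniform ellipticity.

To account for other samplers, such as uniform, exponential and $\epsilon$-greedy ones, \cite{HWZ23} introduce Choquet regularizers. Their main theorem solves the linear--quadratic (LQ) problem with scalar state and action, provided the discount rate is large enough.\footnote{This is Theorem 2 in the arXiv version of August 2022, whose numbering we follow.} \cite{GHW23} carry the method over to mean--variance portfolio selection. Both papers rely on the fact that LQ dynamics and rewards see a distribution only through its mean and variance. \cite{HWZ23} leave two questions open, and to our knowledge they have remained so:
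\begin{enumerate}
\item Can the HJB equation be solved, and an optimal policy identified, when the problem is not LQ?
\item How should the theory be extended to multi-dimensional actions?
\end{enumerate}

This paper answers both. We describe a Choquet regularizer by a centred random vector $Z$, which makes sense in any dimension. With drift $b$, volatility $\xi$, reward $r$, discount rate $\rho$ and temperature $\lambda$, the HJB equation becomes
\begin{equation}\label{eq:intro}
\rho v(x)=\E\Big[\sup_{u\in U}\Big\{r(x,u)+b(x,u)\cdot\nabla v(x)+\tfrac12\tr\big(\xi\xi^\top(x,u)\nabla^2v(x)\big)+\lambda Z\cdot u\Big\}\Big].
\end{equation}
Our main result, Theorem \ref{thm:main}, states that the value function is the unique $C^2$ solution of \eqref{eq:intro} in a natural growth class, and that the law of the maximizer in \eqref{eq:intro} is an optimal policy. This law plays the role that the Gibbs measure plays for the entropy.

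The difficulty lies in the regularity. The policy involves $\nabla^2v$, so a viscosity solution does not suffice. Yet even the volatility $Cx+Du$ of the LQ model is unbounded in $u$ and, if $D\ne0$, vanishes for some action at every state. The classical smoothness theorems, including the one-dimensional ones of \citet[Chapter 1]{K80} and \cite{SS15}, require a non-degenerate volatility. We use instead the noise that the optimal sampler itself creates. This noise fades where the value function is very concave, and it may be as small as a multiple of $1/|v''|$. For a scalar state we show, by a logarithmically divergent integral, that this is just enough when the data are Lipschitz in the state. The result is borderline. With a Lipschitz reward the optimal amount of exploration can be of order $\lambda e^{-1/\lambda^2}$. With a H\"older reward of any exponent below one, exploration can stop altogether and the value function can have a kink. For a multi-dimensional state we assume either more smoothness of the data or ellipticity.

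We also solve the LQ problem in all dimensions (Theorem \ref{thm:LQ}). This contains the main theorem of \cite{HWZ23} and replaces its condition on the discount rate by the exact one.

Several ingredients are borrowed. Our multi-dimensional regularizer is the maximal correlation functional of \cite{R06} and \cite{EGH12}. The static identity behind \eqref{eq:intro} is a form of Kantorovich duality. For finitely many actions it is known in discrete choice theory (\citealp{CGS16,GS22}), and for scalar actions it follows the quantile approach of \cite{JZ08} and \cite{HZ11}. Sampling by perturbing and maximizing is also familiar in machine learning (\citealp{PY11}). The coupling estimates we use go back to \cite{K80}, and the Riccati theory is taken from \cite{SY18}. Our contribution is the solution of the dynamic problem, and in particular the regularity theory without ellipticity.

Section \ref{sec:2} defines the regularizers, and Section \ref{sec:3} states the control problem and our assumptions. Section \ref{sec:4} treats the static maximization in the HJB equation. The general problem is solved in Section \ref{sec:5} and the LQ problem in Section \ref{sec:6}. Section \ref{sec:7} lists what remains open.

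\section{Choquet regularizers on $\R^d$}\label{sec:2}

For a non-empty closed set $U\subseteq\R^d$, let $\M^2(U)$ be the set of Borel probability measures $\Pi$ on $U$ with
$$\|\Pi\|^2:=\int_U|u|^2\,\Pi(\d u)<\infty.$$
We equip it with the quadratic Wasserstein distance $W_2$. We write $Y\sim\Pi$ if $Y$ has law $\Pi$, and $Q_\Pi$ for the quantile function when $d=1$. Matrices carry the Frobenius norm, and $\Sn$ is the set of symmetric $n\times n$ matrices.

Let $h$ be continuous and concave on $[0,1]$, with $h(0)=h(1)=0$ and $\|h'\|_2<\infty$. These are the distortion functions that appear in the main theorem of \cite{HWZ23}. By their Lemma 2, the associated Choquet regularizer on $\M^2(\R)$ is
\begin{equation}\label{eq:Phih}
\Phi_h(\Pi)=\int_\R h\big(\Pi([u,\infty))\big)\,\d u=\int_0^1Q_\Pi(\alpha)h'(1-\alpha)\,\d\alpha .
\end{equation}
The last integral is the covariance of a comonotonic pair, which suggests the following extension.

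\begin{definition}
Let $\nu\in\M^2(\R^d)$ have mean zero. The \emph{Choquet regularizer with reference law $\nu$} is
$$\Phi_\nu(\Pi)=\sup\{\E[Y\cdot Z]:Y\sim\Pi,\ Z\sim\nu\},\qquad\Pi\in\M^2(\R^d).$$
\end{definition}

\begin{lemma}\label{lem:Phi}
The supremum is attained and $0\le\Phi_\nu(\Pi)\le\|\nu\|\,\|\Pi\|$. The functional $\Phi_\nu$ is $W_2$-continuous, concave, location invariant and scale homogeneous. If $d=1$, then $Q_\nu(\alpha)=h'(1-\alpha)$ a.e.\ defines a bijection between the laws $\nu$ and the functions $h$ above, under which $\Phi_\nu=\Phi_h$ and $\|\nu\|=\|h'\|_2$.
\end{lemma}

\begin{proof}
Attainment and continuity follow from $2\Phi_\nu(\Pi)=\|\Pi\|^2+\|\nu\|^2-W_2^2(\Pi,\nu)$. The independent coupling gives the lower bound, and the Cauchy--Schwarz inequality gives the upper one. A mixture of couplings with second marginal $\nu$ again has second marginal $\nu$, which proves concavity. Location invariance follows from $\E[Z]=0$, and scale homogeneity is clear. For $d=1$ the comonotonic coupling is optimal, which gives \eqref{eq:Phih}; the inverse map is $h(\alpha)=\int_0^\alpha Q_\nu(1-s)\,\d s$.
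\end{proof}

From now on $\nu$ is fixed and $Z\sim\nu$.

\section{Exploratory control with general coefficients}\label{sec:3}

The state takes values in $\R^n$ and the action in a non-empty closed set $U\subseteq\R^d$. The coefficients $b$, $\xi$ and $r$ are continuous on $\R^n\times\R^d$, with values in $\R^n$, $\R^{n\times k}$ and $\R$. Put $a=\xi\xi^\top$. A tilde denotes averaging over the action, as in $\tilde b(x,\Pi)=\int_Ub(x,u)\,\Pi(\d u)$. Following \cite{WZZ20}, the exploratory state dynamic is
\begin{equation}\label{eq:dyn}
\d X_t=\tilde b(X_t,\Pi_t)\,\d t+\tilde a(X_t,\Pi_t)^{1/2}\,\d W_t,\qquad X_0=x .
\end{equation}

An \emph{admissible control} consists of a filtered probability space with a Brownian motion $W$, a progressively measurable $\M^2(U)$-valued process $\Pi$ and a solution $X$ of \eqref{eq:dyn}, such that
\begin{equation}\label{eq:adm}
\E\int_0^\infty e^{-\rho t}\big(|X_t|^2+\|\Pi_t\|^2\big)\,\d t<\infty .
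\end{equation}
We then write $\Pi\in\mathcal A(x)$. In the setting of the main theorem of \cite{HWZ23}, \eqref{eq:adm} is equivalent to the integrability conditions imposed there. Remark \ref{rem:strong} shows that fixing the probability space does not change the value.

For $\rho,\lambda>0$, put $g(x,\Pi)=\tilde r(x,\Pi)+\lambda\Phi_\nu(\Pi)$ and
$$J(x,\Pi)=\E\int_0^\infty e^{-\rho t}g(X_t,\Pi_t)\,\d t,\qquad V(x)=\sup_{\Pi\in\mathcal A(x)}J(x,\Pi),$$
with $\sup\emptyset=-\infty$. For $(x,p,q)\in\R^n\times\R^n\times\Sn$, define
\begin{align*}
f(x,p,q;u)&=r(x,u)+b(x,u)\cdot p+\tfrac12\tr\big(a(x,u)q\big),\\
F(x,p,q;\Pi)&=\int_Uf(x,p,q;u)\,\Pi(\d u)+\lambda\Phi_\nu(\Pi),\\
H(x,p,q)&=\sup_{\Pi\in\M^2(U)}F(x,p,q;\Pi)\in(-\infty,\infty].
\end{align*}
A law attaining the last supremum is called a \emph{maximizer at $(x,p,q)$}. The HJB equation is
\begin{equation}\label{eq:HJB}
\rho v(x)=H\big(x,\nabla v(x),\nabla^2v(x)\big),\qquad x\in\R^n .
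\end{equation}

Our first assumption allows the same growth as in the LQ model. We write $\Delta b=b(x,u)-b(y,u)$, and likewise $\Delta\xi$ and $\Delta r$.

\begin{enumerate}
\item[(A1)] There are $K,\kappa>0$ and $\gamma\in(0,\rho)$ such that, for all $x,y\in\R^n$ and $u\in U$,
\begin{gather*}
|b(x,u)|+|\xi(x,u)|\le K(1+|x|+|u|),\qquad |\Delta b|+|\Delta\xi|\le K|x-y|,\\
2(x-y)\cdot\Delta b+|\Delta\xi|^2\le\gamma|x-y|^2,\\
-K(1+|x|^2+|u|^2)\le r(x,u)\le K-\kappa|u|^2,\\
|\Delta r|\le K(1+|x|+|y|+|u|)|x-y|.
\end{gather*}
\end{enumerate}

Up to Section \ref{sec:6}, the letters $C$ and $c$ denote positive constants that may change from line to line. Since $a$ may grow as fast as $-r$, the Hamiltonian need not be finite. Let
$$\mathcal O=\{q\in\Sn:\text{ for some $C,c>0$, } f(0,0,q;u)\le C-c|u|^2\text{ for all }u\in U\},$$
and $\mathcal D=\R^n\times\R^n\times\mathcal O$. Under (A1), $\mathcal O$ is open and contains every $q\le0$. The second assumption prevents maximizing sequences from escaping to infinity while $H$ stays finite.

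\begin{enumerate}
\item[(A2)] $H=\infty$ outside $\mathcal D$.
\end{enumerate}

The third assumption replaces ellipticity. It says that a sampler which produces no noise in some direction cannot satisfy the first-order condition for optimality. Let $\mathcal N_U(u)$ be the limiting normal cone of $U$ at $u$. It equals $\{0\}$ at interior points, and it is the usual normal cone if $U$ is convex. Its graph is closed, and it contains $\nabla\varphi(u)$ whenever $u$ maximizes $\varphi$ over $U$ and $\varphi$ is differentiable at $u$ (\citealp[Proposition 6.6 and Theorem 6.12]{RW98}).

\begin{enumerate}
\item[(A3)] Near every $(x,u)\in\R^n\times U$ at which $a$ is singular, $b$, $\xi$ and $r$ have derivatives in $u$ that are jointly continuous. For all $(x,p,q)\in\mathcal D$ and unit vectors $e\in\R^n$, the $\sigma$-compact set
$$\mathcal Z(x,p,q,e)=\bigcup_{u\in U:\ \xi(x,u)^\top e=0}\big\{z\in\R^d:\nabla_uf(x,p,q;u)+\lambda z\in\mathcal N_U(u)\big\}$$
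has $\nu$-measure less than one.
\end{enumerate}

Simple sufficient conditions for (A2) and (A3) are given in Proposition \ref{prop:suff}. The last assumption is void for a scalar state, which is the setting of \cite{HWZ23}.

\begin{enumerate}
\item[(A4)] One of the following holds.
\begin{enumerate}[(a)]
\item $n=1$.
\item $U$ is compact and $a$ is non-singular on $\R^n\times U$.
\item For each $u\in U$, the functions $b(\cdot,u)$ and $\xi(\cdot,u)$ have $K$-Lipschitz derivatives, $r(\cdot,u)+K|\cdot|^2$ is convex, and $4(x-y)\cdot\Delta b+6|\Delta\xi|^2\le\gamma|x-y|^2$ for all $x,y$.
\end{enumerate}
\end{enumerate}

\section{Maximizing the regularized Hamiltonian}\label{sec:4}

\subsection{General results}

The following identity takes the place of the mean--variance constrained problem used in the LQ case. As noted in the introduction, it is a form of Kantorovich duality; we include the short proof.

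\begin{theorem}\label{thm:static}
Let $\varphi:U\to\R$ be continuous with $|\varphi(u)|\le C(1+|u|^2)$. Then
\begin{equation}\label{eq:static}
\sup_{\Pi\in\M^2(U)}\Big\{\int_U\varphi\,\d\Pi+\lambda\Phi_\nu(\Pi)\Big\}=\E\Big[\sup_{u\in U}\{\varphi(u)+\lambda Z\cdot u\}\Big].
\end{equation}
Suppose also that $\varphi(u)\le C-c|u|^2$, and let $G(z)=\argmax_{u\in U}\{\varphi(u)+\lambda z\cdot u\}$.
\begin{enumerate}[(i)]
\item A law $\Pi$ attains the supremum if and only if there is a pair $Y\sim\Pi$, $Z\sim\nu$ with $Y\in G(Z)$ a.s. In particular, the law $\Pi^*$ of $u^*(Z)$ attains it for every Borel selection $u^*$ of $G$.
\item The optimal law is unique if $\nu$ is absolutely continuous, or if $d=1$ and $\nu$ has no atoms.
\item If $d=1$, then $Q_{\Pi^*}(\alpha)=u^*(h'(1-\alpha))$ for a.e.\ $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi^*(z)=\sup_{u\in U}\{\varphi(u)+\lambda z\cdot u\}$. For a coupling $(Y,Z)$ attaining $\Phi_\nu(\Pi)$,
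\begin{equation}\label{eq:weak}
\int_U\varphi\,\d\Pi+\lambda\Phi_\nu(\Pi)=\E[\varphi(Y)+\lambda Z\cdot Y]\le\E[\varphi^*(Z)].
\end{equation}
Conversely, let $\{u_i\}$ be dense in $U$, and let $Y_j$ be the first maximizer of $\varphi(u)+\lambda Z\cdot u$ among $u_1,\dots,u_j$. The objective at the law of $Y_j$ is at least $\E[\max_{i\le j}\{\varphi(u_i)+\lambda Z\cdot u_i\}]$. This increases to $\E[\varphi^*(Z)]$ by monotone convergence, which proves \eqref{eq:static}.

Under the additional bound, $G(z)$ is non-empty and compact, and its elements satisfy $|u|\le C(1+|z|)$. Hence $\E[\varphi^*(Z)]<\infty$, and equality in \eqref{eq:weak} forces $Y\in G(Z)$ a.s. Conversely, if $Y\in G(Z)$ a.s., then the law of $Y$ lies in $\M^2(U)$ and its objective is at least $\E[\varphi^*(Z)]$. This proves (i).

The set $\lambda G(z)$ is contained in the subdifferential of the finite convex function $\varphi^*$ at $z$. So $G(z)$ is a singleton outside a Lebesgue-null set, which is countable if $d=1$. This gives (ii). Monotonicity of the subdifferential also shows that $u^*$ is non-decreasing if $d=1$, which gives (iii).
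\end{proof}

By \eqref{eq:static}, equations \eqref{eq:HJB} and \eqref{eq:intro} coincide. The same formula lets us check the assumptions.

\begin{proposition}\label{prop:suff}
Assume (A1).
\begin{enumerate}[(i)]
\item (A2) holds if $U$ is compact or $\xi(0,u)=o(|u|)$ as $|u|\to\infty$. It also holds if $U=\R^d$, the covariance matrix of $\nu$ is non-singular, and $b(x,\cdot)$, $a(x,\cdot)$ and $r(x,\cdot)$ are, for each $x$, polynomials of degree at most two up to errors $o(|u|)$.
\item (A3) holds if $a$ is non-singular on $\R^n\times U$. It also holds if its differentiability requirement is met and every set $S=\{u\in U:\xi(x,u)^\top e=0\}$ lies in the interior of $U$ and has one of the following properties:
\begin{itemize}
\item $S$ is finite and has fewer points than the support of $\nu$;
\item $S$ is bounded and the support of $\nu$ is unbounded;
\item $S$ is Lebesgue-null, $\nu$ is absolutely continuous, and the derivatives in $u$ are locally Lipschitz in $u$.
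\end{itemize}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In the first two cases $\mathcal O=\Sn$. In the last, write $f(x,p,q;u)=-u^\top\Gamma u+\ell\cdot u+o(|u|)$. By (A1), this differs from $f(0,0,q;u)$ by $O(1+|u|)$. So if $q\notin\mathcal O$, there is $w\ne0$ with $w^\top\Gamma w\le0$. With positive probability $(\ell+\lambda Z)\cdot w\ne0$, and then $f+\lambda Z\cdot u$ is unbounded above on the line $\R w$. Hence $H(x,p,q)=\infty$ by \eqref{eq:static}.

(ii) Here $\mathcal Z(x,p,q,e)$ is the image of $S$ under $-\lambda^{-1}\nabla_uf$. In the respective cases it is empty, has fewer points than the support of $\nu$, is bounded, or is Lebesgue-null.
\end{proof}

The next lemma measures the noise created by a maximizer. Part (iii) gives the fastest rate at which this noise can fade as $q\to-\infty$.

\begin{lemma}\label{lem:H}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item $H$ is finite on $\mathcal D$ and continuous as a map from $\R^n\times\R^n\times\Sn$ to $(-\infty,\infty]$.
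\item For each compact $\mathcal K\subset\mathcal D$ there are $C,c>0$ such that $f\le C-c|u|^2$ on $\mathcal K\times U$, and every maximizer $\Pi$ at a point $(x,p,q)\in\mathcal K$ satisfies $\|\Pi\|\le C$ and $\tilde a(x,\Pi)\ge cI$.
\item Let $n=1$ and $L>0$. There is $c_0>0$ such that
$$\tilde a(x,\Pi)^{1/2}\ge c_0/m$$
whenever $m\ge1$, $\Pi$ is a maximizer at $(x,p,-m)$, and $|x|,|p|,\|\Pi\|\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded $x,p,q,q'$, (A1) gives
$$|f(x,p,q;u)-f(0,0,q';u)|\le C(1+|u|)+C|q-q'|(1+|u|^2).$$
A finite covering of $\mathcal K$ now yields $f\le C-c|u|^2$ on $\mathcal K\times U$. Thus $F\le C-c\|\Pi\|^2+\lambda\|\nu\|\|\Pi\|$ on $\mathcal K$, whereas a fixed Dirac mass gives $H\ge-C$. So the maximizers, which exist by Theorem \ref{thm:static}, satisfy $\|\Pi\|\le C$. For such $\Pi$ the functions $F(\cdot;\Pi)$ are uniformly Lipschitz on bounded sets. Hence $H$ is finite and continuous on the open set $\mathcal D$. As a supremum of continuous functions, $H$ is lower semicontinuous everywhere, and (i) follows from (A2).

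Suppose that the last bound in (ii) fails. Then there are $(x_j,p_j,q_j)\to(x,p,q)$ in $\mathcal K$, unit vectors $e_j\to e$, and maximizers $\Pi_j$ with $e_j^\top\tilde a(x_j,\Pi_j)e_j\to0$. Let $(Y_j,Z_j)$ be the pairs given by Theorem \ref{thm:static}(i). Their laws are tight. By Skorokhod's representation we may assume, along a subsequence, that $(Y_j,Z_j)\to(Y,Z)$ a.s., where $Y\in U$ and $Z\sim\nu$. Fatou's lemma gives $\xi(x,Y)^\top e=0$ a.s. So, almost surely, the coefficients are differentiable in $u$ at $(x_j,Y_j)$ for all large $j$, and
\begin{equation}\label{eq:foc}
\nabla_uf(x_j,p_j,q_j;Y_j)+\lambda Z_j\in\mathcal N_U(Y_j).
\end{equation}
In the limit, $Z\in\mathcal Z(x,p,q,e)$ a.s. This contradicts (A3).

Suppose that (iii) fails. The same construction gives $(x_j,p_j)\to(x,p)$, $q_j=-m_j\le-1$ and $(Y_j,Z_j)\to(Y,Z)$ a.s., now with $\E|m_j\xi(x_j,Y_j)|^2\to0$. Along a further subsequence, $m_j\xi(x_j,Y_j)\to0$ a.s. In particular $\xi(x,Y)=0$, so \eqref{eq:foc} holds for large $j$. With $\xi=(\xi_1,\dots,\xi_k)$, we have
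$$\nabla_uf(x_j,p_j,-m_j;Y_j)=\nabla_uf(x_j,p_j,0;Y_j)-\sum_{l=1}^km_j\xi_l(x_j,Y_j)\nabla_u\xi_l(x_j,Y_j),$$
and the sum tends to zero a.s. Hence $Z\in\mathcal Z(x,p,0,1)$ a.s., which again contradicts (A3).
\end{proof}

\subsection{Some exploratory distributions}

\begin{example}[Clipped exploration]\label{ex:clip}
Let $U$ be convex and $\varphi(u)=-\frac12(u-\mu)^\top\Gamma(u-\mu)$ with $\Gamma>0$. The unique optimal law is that of the projection of $\mu+\lambda\Gamma^{-1}Z$ onto $U$, in the norm defined by $\Gamma$. For $U=\R$ this is the location--scale family of \cite{HWZ23}. For an interval and Gaussian $Z$ it is a clipped Gaussian, with atoms at the end points, whereas the entropy leads to a truncated Gaussian.
\end{example}

\begin{example}[Two competing actions]
Let $U=\R$, $\varphi(u)=-\frac12(|u|-1)^2$ and $\nu(\{0\})=0$. The optimal action is $\operatorname{sign}(Z)+\lambda Z$. The agent explores near both maximizers $\pm1$ of $\varphi$ and never between them.
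\end{example}

\begin{example}[Softmax exploration]
Let $U=\{e_1,\dots,e_d\}$ be the standard basis, and let $Z$ have independent standard Gumbel coordinates, shifted to have mean zero. By the classical Gumbel-max identity, the optimal probability of $e_i$ is proportional to $e^{\varphi(e_i)/\lambda}$.
\end{example}

\section{Solving the general exploratory control problem}\label{sec:5}

Assumptions (A1)--(A3) are in force in Sections \ref{sec:ver}--\ref{sec:main}. We use two classical facts.
\begin{enumerate}
\item[(R)] Let $\{(a_i,b_i,g_i)\}$ be any family of coefficients that are uniformly bounded and uniformly Lipschitz on an open ball, with $a_i\ge cI$. Then every continuous viscosity solution of $\rho v=\sup_i\{g_i+b_i\cdot\nabla v+\frac12\tr(a_i\nabla^2v)\}$ in that ball is $C^2$. This is the Evans--Krylov--Safonov theorem; see \cite{S89} and \cite{CC95}, or Lemma 5 in the arXiv version of \cite{TZZ22}.
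\item[(W)] A stochastic differential equation (SDE) with bounded Borel coefficients and a uniformly positive definite diffusion matrix has a weak solution from every starting point. The laws can be chosen to depend measurably on that point. See \citet[Theorem 2.6.1]{K80} and \cite{K73}.
\end{enumerate}

\subsection{Verification}\label{sec:ver}

By (A1) and Lemma \ref{lem:Phi},
\begin{equation}\label{eq:g}
-K(1+|x|^2+\|\Pi\|^2)\le g(x,\Pi)\le C-\tfrac\kappa2\|\Pi\|^2 .
\end{equation}
Fix $\gamma'\in(\gamma,\rho)$. Taking $y=0$ in (A1) and using Young's inequality, we get
$$2x\cdot b(x,u)+|\xi(x,u)|^2\le\gamma'|x|^2+C(1+|u|^2).$$
Let $\tau_j=\inf\{t:|X_t|\ge j\}$ and $\tau=\tau_j\wedge T$. It\^o's formula gives
\begin{equation}\label{eq:energy}
\E\big[e^{-\rho\tau}|X_\tau|^2\big]+(\rho-\gamma')\,\E\int_0^\tau e^{-\rho t}|X_t|^2\,\d t\le|x|^2+C\,\E\int_0^\tau e^{-\rho t}(1+\|\Pi_t\|^2)\,\d t .
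\end{equation}

Let $\mathcal V$ be the set of $v\in C^2(\R^n)$ such that $-C(1+|x|^2)\le v(x)\le C$ for some $C$.

\begin{lemma}\label{lem:ver}
Let $v\in\mathcal V$ solve \eqref{eq:HJB}, and put $\Lambda(x,\Pi)=\rho v(x)-F(x,\nabla v(x),\nabla^2v(x);\Pi)\ge0$.
\begin{enumerate}[(i)]
\item For every $\Pi\in\mathcal A(x)$,
$$v(x)-J(x,\Pi)=\E\int_0^\infty e^{-\rho t}\Lambda(X_t,\Pi_t)\,\d t.$$
\item Let $y\mapsto\Pi(y)$ be Borel, with $\|\Pi(y)\|$ locally bounded and $\Lambda(y,\Pi(y))$ bounded. Let $X$ solve \eqref{eq:dyn} with $\Pi_t=\Pi(X_t)$ up to the time $\lim_j\tau_j$. Then this time is a.s.\ infinite, and the control is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, It\^o's formula yields
\begin{equation}\label{eq:ito}
v(x)=\E\big[e^{-\rho\tau}v(X_\tau)\big]+\E\int_0^\tau e^{-\rho t}(g+\Lambda)(X_t,\Pi_t)\,\d t .
\end{equation}

(i) Linear growth, \eqref{eq:adm} and Doob's inequality give $\E[\sup_{t\le T}|X_t|^2]<\infty$. Let $j\to\infty$ in \eqref{eq:ito}, and then let $T\to\infty$ along a sequence for which $e^{-\rho T}\E|X_T|^2\to0$. Such a sequence exists by \eqref{eq:adm}. Monotone convergence applies to $\Lambda$, and dominated convergence to the other terms.

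(ii) Since $v$ is bounded above, \eqref{eq:g} and \eqref{eq:ito} bound $\E\int_0^\tau e^{-\rho t}\|\Pi_t\|^2\,\d t$ uniformly in $j$ and $T$. Then \eqref{eq:energy} bounds $j^2e^{-\rho T}\mathbb P(\tau_j\le T)$ uniformly, so $\tau_j\to\infty$ a.s. The same two bounds give \eqref{eq:adm}.
\end{proof}

Part (i) uses only the linear growth of $b$ and $\xi$ and the quadratic growth of $r$. We will use it again in Section \ref{sec:6}.

\subsection{Construction of a viscosity solution}

For $\epsilon\in[0,1]$, consider
\begin{equation}\label{eq:HJBe}
\rho v=H(x,\nabla v,\nabla^2v)+\tfrac12\epsilon^2\tr\nabla^2v .
\end{equation}
Viscosity solutions are defined as usual. The subsolution inequality holds trivially at a test point where $H=\infty$. We call $v$ \emph{locally semiconvex} if on each ball $v+L|\cdot|^2$ is convex for some $L$.

\begin{lemma}\label{lem:visc}
For each $\epsilon\in[0,1]$, equation \eqref{eq:HJBe} has a viscosity solution $v_\epsilon$ with
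\begin{equation}\label{eq:bounds}
-C(1+|x|^2)\le v_\epsilon(x)\le C,\qquad|v_\epsilon(x)-v_\epsilon(y)|\le C(1+|x|+|y|)|x-y|,
\end{equation}
where $C$ does not depend on $\epsilon$. Under (A4)(c), $v_\epsilon$ is locally semiconvex. Any locally uniform limit of $v_\epsilon$ along a sequence $\epsilon\downarrow0$ is a viscosity solution of \eqref{eq:HJB}.
\end{lemma}

\begin{proof}
\emph{Step 1: finitely many samplers.} Choose a $W_2$-dense sequence of finitely supported laws $\Pi^i=\sum_l\pi_{il}\delta_{u_{il}}$ in $\M^2(U)$. Let $\sigma_i(x)$ be the block row with blocks $\sqrt{\pi_{il}}\,\xi(x,u_{il})$. Then
$$\sigma_i\sigma_i^\top(x)=\tilde a(x,\Pi^i),\qquad|\sigma_i(x)-\sigma_i(y)|^2=\int_U|\Delta\xi|^2\,\d\Pi^i .$$
So $(\tilde b(\cdot,\Pi^i),\sigma_i)$ inherits the conditions on differences in (A1) and (A4)(c), uniformly in $i$ and with the same $\gamma$.

For $j\ge1$, pad $\sigma_1,\dots,\sigma_j$ with zeros to a common size. Let $v_{j,\epsilon}$ be the value function of the classical control problem with actions $i_t\in\{1,\dots,j\}$, reward $g(X_t,\Pi^{i_t})$, discount rate $\rho$ and dynamic
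$$\d X_t=\tilde b(X_t,\Pi^{i_t})\,\d t+\sigma_{i_t}(X_t)\,\d W_t+\epsilon\,\d W'_t,$$
where $W$ and $W'$ are independent Brownian motions. Estimate \eqref{eq:energy} holds for this problem, with a constant independent of $j$ and $\epsilon$. Together with \eqref{eq:g} and the control $i_t\equiv1$, it gives the first bound in \eqref{eq:bounds} for $v_{j,\epsilon}$. It also shows that every control with payoff at least $v_{j,\epsilon}(x)-1$ satisfies
\begin{equation}\label{eq:near}
\E\int_0^\infty e^{-\rho t}\big(|X_t|^2+\|\Pi^{i_t}\|^2\big)\,\d t\le C(1+|x|^2).
\end{equation}
Let $X'$ start from $y$ and use the same control. By (A1), $\E|X_t-X'_t|^2\le e^{\gamma t}|x-y|^2$. The bound on $\Delta r$, \eqref{eq:near} and the Cauchy--Schwarz inequality now give the second bound in \eqref{eq:bounds} for $v_{j,\epsilon}$.

\emph{Step 2: semiconvexity under (A4)(c).} Take a control as in \eqref{eq:near}. Let $X^\pm$ start from $x\pm y$ with this control, and put $\bar X=(X^++X^-)/2$. It\^o's formula and the last inequality in (A4)(c) give $\E|X_t^+-X_t^-|^4\le e^{\gamma t}|2y|^4$. The process $\bar X$ solves the state equation up to errors in the drift and volatility of size at most $C|X^+-X^-|^2$. Hence the drift of $|\bar X-X|^2$ is at most $\gamma'|\bar X-X|^2+C|X^+-X^-|^4$, and
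$$\E\int_0^\infty e^{-\rho t}|\bar X_t-X_t|^2\,\d t\le C|y|^4 .$$
Moreover, for every $\Pi$,
$$g(X^+,\Pi)+g(X^-,\Pi)-2g(X,\Pi)\ge-C|X^+-X^-|^2-C(1+|X|+|\bar X|+\|\Pi\|)|\bar X-X| .$$
Integrate, use \eqref{eq:near}, and let the payoff from $x$ tend to $v_{j,\epsilon}(x)$. This gives
$$v_{j,\epsilon}(x+y)+v_{j,\epsilon}(x-y)-2v_{j,\epsilon}(x)\ge-C(1+|x|+|y|)|y|^2,$$
with $C$ independent of $j$ and $\epsilon$.

\emph{Step 3: limits.} The problem in Step 1 has finitely many actions and Lipschitz dynamics. The tail of its payoff tends to zero uniformly in the control, by \eqref{eq:energy} with a discount rate in $(\gamma',\rho)$. By standard dynamic programming (\citealp[Chapter V]{FS06}; \citealp[Section 4.3]{P09}), $v_{j,\epsilon}$ is a viscosity solution of \eqref{eq:HJBe} with $H$ replaced by $H_j=\max_{i\le j}F(\cdot;\Pi^i)$.

Let $v_\epsilon$ be a locally uniform limit of $v_{j,\epsilon}$ along a subsequence. It inherits the estimates of Steps 1 and 2. Since $F$ is $W_2$-continuous in $\Pi$, we have $H_j\uparrow H$. By Lemma \ref{lem:H}(i) and Dini's theorem, this convergence is locally uniform on $\mathcal D$. The supersolution inequality passes to the limit for each fixed $\Pi^i$, and therefore holds for $H$. At a test point in $\mathcal D$, the subsolution inequality passes to the limit by the usual stability argument. At any other test point it is trivial by (A2). The same reasoning applies as $\epsilon\downarrow0$.
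\end{proof}

\subsection{Regularity through exploration}

We first show that a lower bound on the Hessian is all that is needed.

\begin{proposition}\label{prop:C2}
Every locally semiconvex viscosity solution $v$ of \eqref{eq:HJB} is $C^2$. If $n=1$, then $v''$ is locally Lipschitz.
\end{proposition}

\begin{proof}
Fix $x_0$, and let $\bar\Pi$ be a maximizer at $(x_0,0,0)$. By Lemma \ref{lem:H}(ii), $\tilde a(\cdot,\bar\Pi)\ge cI$ on some closed ball $B$ centred at $x_0$. Choose $L$ such that, on $B$, $|v|\le L$, $v$ is $L$-Lipschitz and $v+\frac L2|\cdot|^2$ is convex. Choose $C_0\ge\rho L$ such that $H(x,p,0)\le C_0$ for $x\in B$ and $|p|\le L$. Put
$$\mathcal K=\{(x,p,q):x\in B,\ |p|\le L,\ q\ge-LI,\ H(x,p,q)\le C_0\}.$$
This set is closed, and it lies in $\mathcal D$ by (A2). It is bounded because, on $\mathcal K$,
$$C_0\ge F(x,p,q;\bar\Pi)\ge-C+\tfrac c2\tr(q+LI).$$

Let $C_1,c_1$ be the constants of Lemma \ref{lem:H}(ii) for $\mathcal K$. The functions $\tilde a(\cdot,\Pi)$ with $\|\Pi\|\le C_1$ are uniformly Lipschitz on $B$. So there is an open ball $B'\subset B$ centred at $x_0$ such that all maximizers at points $(x,p,q)\in\mathcal K$ with $x\in B'$ belong to
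$$\mathcal P=\{\Pi:\|\Pi\|\le C_1,\ \tilde a(\cdot,\Pi)\ge\tfrac12c_1I\text{ on }B'\}.$$
Let $\hat H=\sup_{\Pi\in\mathcal P}F(\cdot;\Pi)$. Then $\hat H\le H$, with equality at the points just described.

We claim that $v$ is a viscosity solution of $\rho v=\hat H(x,\nabla v,\nabla^2v)$ in $B'$. It is a supersolution because $\hat H\le H$. Let a test function with gradient $p$ and Hessian $q$ touch $v$ from above at $x\in B'$. Then $|p|\le L$, $q\ge-LI$ and $H(x,p,q)\ge\rho v(x)$. If $H(x,p,q)\le C_0$, then $\hat H(x,p,q)=H(x,p,q)\ge\rho v(x)$. Otherwise, since $H(x,p,-LI)\le C_0$, Lemma \ref{lem:H}(i) gives a matrix $q'$ on the segment from $-LI$ to $q$ with $H(x,p,q')=C_0$. As $q'\le q$,
$$\hat H(x,p,q)\ge\hat H(x,p,q')=C_0\ge\rho v(x).$$
The claim follows, and (R) gives $v\in C^2(B')$.

Now let $n=1$. Since $H=\rho v$ is finite, $v''$ takes values in $\mathcal O$. Take $x,y$ in a compact interval, labelled so that $v''(y)\ge v''(x)$, and let $\Pi$ be a maximizer at $(x,v'(x),v''(x))$. We have $\rho v(y)\ge F(y,v'(y),v''(y);\Pi)$, with equality when $y$ is replaced by $x$. Subtracting gives $\tilde a(x,\Pi)(v''(y)-v''(x))\le C|x-y|$, and Lemma \ref{lem:H}(ii) completes the proof.
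\end{proof}

With data that are only Lipschitz, coupling gives no semiconvexity. For a scalar state we obtain it from the equation. This is the key estimate of the paper.

\begin{proposition}\label{prop:key}
Let $n=1$. Then $v_\epsilon\in C^2(\R)$ for $\epsilon\in(0,1]$, and $v_\epsilon''$ is bounded below on each compact interval, uniformly in $\epsilon$.
\end{proposition}

\begin{proof}
Write $v=v_\epsilon$. Suppose that a test function with derivatives $p$ and $q<0$ touches $v$ from above at $x$. Then $\rho v(x)\le H(x,p,0)+\epsilon^2q/2$, so $q\ge-C/\epsilon^2$ locally by \eqref{eq:bounds}. Hence $v$ is locally semiconvex. Equation \eqref{eq:HJBe} is the HJB equation of the model with volatility $(\xi,\epsilon)$, which also satisfies (A1)--(A3). So $v\in C^2(\R)$ by Proposition \ref{prop:C2}.

Fix $R>0$, let $I_0=[-R-2,R+2]$, and let $L$ bound $|v|$ and $|v'|$ on $I_0$. By \eqref{eq:bounds}, $L$ and all constants below can be taken independent of $\epsilon$.

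\emph{Step 1: strong concavity persists on one side.} We claim that there is $c_1\in(0,1]$ with the following property. If $|x|\le R+1$ and $m:=-v''(x)\ge1$, then
\begin{equation}\label{eq:persist}
-v''\ge m/2\quad\text{on an interval $I_x$ of length $c_1/m$ with end point $x$.}
\end{equation}

Let $\Pi$ be a maximizer at $(x,v'(x),-m)$. By \eqref{eq:HJBe} and \eqref{eq:g},
$$-\rho L\le\rho v(x)\le g(x,\Pi)+\tilde b(x,\Pi)v'(x)\le C-\tfrac\kappa4\|\Pi\|^2,$$
so $\|\Pi\|\le C$. Put $s(y)=(\tilde a(y,\Pi)+\epsilon^2)^{1/2}$. By Minkowski's inequality $s$ is $K$-Lipschitz, and Lemma \ref{lem:H}(iii) gives $s(x)\ge c_0/m$. For $y\in I_0$,
$$\rho v(y)\ge g(y,\Pi)+\tilde b(y,\Pi)v'(y)+\tfrac12s(y)^2v''(y),$$
with equality at $y=x$. The functions $v$, $g(\cdot,\Pi)$ and $\tilde b(\cdot,\Pi)$ are $C$-Lipschitz on $I_0$, and $|v'|\le L$. Subtracting therefore gives a constant $C_1$ such that
\begin{equation}\label{eq:compare}
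-s(y)^2v''(y)\ge s(x)^2m+2\tilde b(x,\Pi)\big(v'(y)-v'(x)\big)-C_1|y-x| .
\end{equation}

The drift term need not be small, but we can choose the side of $x$ on which it has a favourable sign. Let $c_1=\min\{1,c_0/(5K),c_0^2/(4C_1)\}$. Take $I_x=[x-c_1/m,x]$ if $\tilde b(x,\Pi)\ge0$, and $I_x=[x,x+c_1/m]$ otherwise. For $y\in I_x$,
$$s(y)\le\tfrac65s(x)\qquad\text{and}\qquad C_1|y-x|\le\frac{c_0^2}{4m}\le\tfrac14s(x)^2m .$$
If $v''\le0$ between $x$ and $y$, then the drift term in \eqref{eq:compare} is non-negative, and so
$$-v''(y)\ge\tfrac34\cdot\tfrac{25}{36}\,m>\tfrac m2 .$$
If $v''$ had a zero in $I_x$, this would apply to the zero nearest to $x$, which is absurd. Hence $v''<0$ on $I_x$, and \eqref{eq:persist} follows.

\emph{Step 2: summing over scales.} Let $|x_0|\le R$, and suppose that $m_0:=-v''(x_0)$ exceeds $m_1:=2L+1$. By the mean value theorem, $-v''\le2L$ somewhere in $(x_0,x_0+1)$. So there is a first point $x_1\in(x_0,x_0+1)$ at which $-v''=m_1$. Let $I_1$ be the connected component of $\{y\in I_0:v''(y)\le0\}$ that contains $[x_0,x_1]$.

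Every $m\in[m_1,m_0]$ equals $-v''(x)$ for some $x\in[x_0,x_1]$, and then $I_x\subseteq I_1$. By \eqref{eq:persist}, the set $\{y\in I_1:-v''(y)\ge m/2\}$ has Lebesgue measure at least $c_1/m$. Consequently
$$2L\ge\int_{I_1}(-v'')\,\d y=\frac12\int_0^\infty\mathrm{Leb}\{y\in I_1:-v''(y)\ge m/2\}\,\d m\ge\frac{c_1}2\log\frac{m_0}{m_1}.$$
Thus $-v''\le(2L+1)e^{4L/c_1}$ on $[-R,R]$.
\end{proof}

\subsection{The main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4).
\begin{enumerate}[(i)]
\item The value function $V$ is $C^2$, and it is the unique solution of \eqref{eq:intro} in $\mathcal V$. If $n=1$, then $V''$ is locally Lipschitz.
\item There is a Borel map $u^*:\R^n\times\R^d\to U$ with
\begin{equation}\label{eq:ustar}
u^*(x,z)\in\argmax_{u\in U}\big\{f(x,\nabla V(x),\nabla^2V(x);u)+\lambda z\cdot u\big\}.
\end{equation}
For any such map, let $\Pi^*(x)$ be the law of $u^*(x,Z)$. Then $\tilde a(x,\Pi^*(x))$ is locally uniformly positive definite. Equation \eqref{eq:dyn} with $\Pi_t=\Pi^*(X_t)$ has a weak solution from every initial state, and every weak solution is admissible and optimal. If $d=1$, then
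$$Q_{\Pi^*(x)}(\alpha)=u^*\big(x,h'(1-\alpha)\big)\qquad\text{for a.e. }\alpha\in(0,1).$$
\item An admissible control is optimal if and only if $\Pi_t$ is a maximizer at $(X_t,\nabla V(X_t),\nabla^2V(X_t))$, $\d t\otimes\d\mathbb P$-a.e. If $\nu$ is absolutely continuous, or if $d=1$ and $\nu$ has no atoms, this means that $\Pi_t=\Pi^*(X_t)$ a.e.
\end{enumerate}
\end{theorem}

\begin{proof}
We first find a solution of \eqref{eq:HJB} in $\mathcal V$. Under (A4)(a), use \eqref{eq:bounds} to take a locally uniform limit of $v_\epsilon$ along a sequence $\epsilon\downarrow0$. It is a viscosity solution by Lemma \ref{lem:visc}, and it is locally semiconvex by Proposition \ref{prop:key}. Under (A4)(c), $v_0$ is a locally semiconvex viscosity solution. In both cases Proposition \ref{prop:C2} applies. Under (A4)(b), fact (R) applies directly to $v_0$ on every ball. The growth bounds come from \eqref{eq:bounds}.

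Now let $v$ be any solution in $\mathcal V$. By (A2), $(x,\nabla v(x),\nabla^2v(x))\in\mathcal D$ for all $x$. Consider \eqref{eq:ustar} with $v$ in place of $V$. By Lemma \ref{lem:H}(ii), the sets of maximizers are non-empty, compact and locally bounded in $(x,z)$, and their graph is closed. So the lexicographically smallest maximizer is a Borel selection.

For any Borel selection $u^*$, the law $\Pi^*(x)$ is a maximizer by Theorem \ref{thm:static}; that is, $\Lambda(x,\Pi^*(x))=0$. By Lemma \ref{lem:H}(ii), $\|\Pi^*(x)\|$ is locally bounded and $\tilde a(x,\Pi^*(x))$ is locally uniformly positive definite. Apply (W) to the closed-loop coefficients, modified outside the ball of radius $j$, and concatenate these solutions at the successive exit times $\tau_j$. This gives a weak solution up to $\lim_j\tau_j$.

By Lemma \ref{lem:ver}(ii), every such solution is global and admissible. By Lemma \ref{lem:ver}(i), its payoff is $v(x)$, and no admissible control does better. Hence $v=V$, which proves (i) and (ii); the quantile formula is Theorem \ref{thm:static}(iii). Part (iii) follows from Lemma \ref{lem:ver}(i) and Theorem \ref{thm:static}(ii).
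\end{proof}

\begin{remark}\label{rem:strong}
The value is the same on any fixed probability space with a Brownian motion. Indeed, let $\eta>0$. Each $y$ has a neighbourhood on which $\Lambda(\cdot,\Pi^*(y))\le\eta$ and $\tilde a(\cdot,\Pi^*(y))>0$. Mix these laws with a subordinate smooth, locally finite partition of unity. Since $\Phi_\nu$ is concave, the resulting policy still has $\Lambda\le\eta$. Its closed-loop coefficients are locally Lipschitz, so the SDE has a strong solution. By Lemma \ref{lem:ver}, this solution is admissible and its payoff is at least $V(x)-\eta/\rho$.
\end{remark}

\begin{example}[State-dependent exploration]
Let $n=d=1$, $U=\R$, $h\not\equiv0$ and
$$b=b_0(x)+Bu,\qquad\xi=\xi_0(x)+Du,\qquad r=r_0(x)-\tfrac N2u^2,$$
with $D\ne0$ and $N>0$. Suppose that $b_0$, $\xi_0$ and $r_0$ are Lipschitz, that $r_0$ is bounded above, and that $\rho>\operatorname{ess\,sup}(2b_0'+(\xi_0')^2)$. Then (A1) holds, and Proposition \ref{prop:suff} gives (A2) and (A3). So $V\in C^2(\R)$ and
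$$Q_{\Pi^*(x)}(\alpha)=\frac{BV'(x)+D\xi_0(x)V''(x)+\lambda h'(1-\alpha)}{N-D^2V''(x)} .$$
The location--scale form of the LQ solution survives. Its variance, however, is constant in the state only if $V''$ is constant.
\end{example}

\subsection{Sharpness}

Consider the model
\begin{equation}\label{eq:toy}
n=d=1,\quad U=\R,\quad\rho=\|\nu\|=1,\quad b=0,\quad\xi=u,\quad r=-\tfrac12u^2-\ell(x).
\end{equation}
For $q<1$ we have $H=-\ell(x)+\lambda^2/(2(1-q))$, and the maximizer is the law of $\lambda Z/(1-q)$. For $q\ge1$ we have $H=\infty$. The next result shows that the regularity in Theorem \ref{thm:main} is the best possible for $n=1$, that the bound on $-V''$ can be exponentially large, and that the Lipschitz condition on $r$ cannot be weakened to a H\"older condition.

\begin{proposition}\label{prop:sharp}
Consider \eqref{eq:toy} with any $\lambda>0$.
\begin{enumerate}[(i)]
\item If $\ell(x)=|x|$, then (A1)--(A4) hold and $V''$ is not differentiable at $0$. The standard deviation of $\Pi^*(0)$, which is $\lambda/(1-V''(0))$, lies between $\lambda e^{-1-1/\lambda^2}$ and $\lambda e^{-1/\lambda^2}$.
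\item For every $\beta\in(0,1)$ there is a locally $\beta$-H\"older function $\ell$, smooth away from $0$, with the following properties. All of (A1)--(A4) hold except the bound on $\Delta r$. The function $V$ is not differentiable at $0$, and the only optimal control from $0$ is $\Pi_t=\delta_0$ a.e.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Assumptions (A1) and (A4) are clear, and (A2) and (A3) follow from Proposition \ref{prop:suff}. By uniqueness in Theorem \ref{thm:main}, $V$ is even, so $V'(0)=0$. Since $X$ is a martingale and $g(x,\Pi)\le\lambda^2/2-|x|$, we have $V(x)\le\lambda^2/2-|x|$.

On $[0,\infty)$, put $w(x)=V(x)+x$ and $\theta=2w/\lambda^2$. The HJB equation gives $\theta=1/(1-V'')$. So $\theta\in(0,1]$ and $w''=1-1/\theta\le0$. Being concave and bounded, $w$ converges at infinity and $w'\to0$. The equation for $w''$ then forces $\theta\to1$. Multiplying that equation by $w'$ and integrating, we get
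$$(w')^2=\lambda^2(\theta-1-\log\theta).$$
As $w'(0)=1$, this yields $\log\theta(0)=\theta(0)-1-1/\lambda^2$, and the stated bounds follow. Finally, $V''=1-\lambda^2/(2(V+|x|))$ has a corner at $0$.

(ii) Let $c_\beta=(2-\beta)(1-\beta)$ and
$$\psi(x)=-|x|-|x|^{2-\beta},\qquad\ell(x)=-\psi(x)+\frac{\lambda^2|x|^\beta}{2(|x|^\beta+c_\beta)} .$$
The statements about $\ell$ and the assumptions are immediate. For $x\ne0$ we have $\psi''=-c_\beta|x|^{-\beta}$, and $\psi$ solves the HJB equation. Hence
$$g(x,\Pi)+\tfrac12\|\Pi\|^2\psi''(x)\le\psi(x)\qquad\text{for all $x\ne0$ and all $\Pi$.}$$
For an admissible control, the occupation time formula gives $\|\Pi_t\|=0$ for a.e.\ $t$ with $X_t=0$. At such times $g(X_t,\Pi_t)=0=\psi(0)$. Let $L^0$ be the local time of $X$ at $0$. The It\^o--Tanaka formula, localized as in Lemma \ref{lem:ver}, gives
$$J(x,\Pi)\le\psi(x)-\E\int_0^\infty e^{-t}\,\d L^0_t .$$
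So $V(x)\le-|x|$, while the control $\Pi\equiv\delta_0$ shows that $V(0)=0$. Thus $V$ is not differentiable at $0$. An optimal control from $0$ has $L^0\equiv0$. Then $\E|X_t|=\E[L^0_t]=0$ for all $t$, and therefore $\Pi_t=\delta_0$ a.e.
\end{proof}

\section{Solving the exploratory LQ problem in all dimensions}\label{sec:6}

In the LQ case the solution is explicit, and (A1)--(A4) are not needed. Let $U=\R^d$, $k=1$ and
\begin{equation}\label{eq:LQ}
\begin{gathered}
b(x,u)=Ax+Bu,\qquad\xi(x,u)=Cx+Du,\\
r(x,u)=-\Big(\tfrac12x^\top Mx+u^\top Rx+\tfrac12u^\top Nu+P\cdot x+L\cdot u\Big),\qquad
\begin{pmatrix}M&R^\top\\R&N\end{pmatrix}>0,
\end{gathered}
\end{equation}
with matrices and vectors of the appropriate sizes. The relevant condition is discounted stabilizability.
\begin{enumerate}
\item[(S)] There is $\Theta_0\in\R^{d\times n}$ such that, for every initial state, the solution of
$$\d X_t=(A+B\Theta_0)X_t\,\d t+(C+D\Theta_0)X_t\,\d W_t$$
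satisfies $\E\int_0^\infty e^{-\rho t}|X_t|^2\,\d t<\infty$.
\end{enumerate}

\begin{theorem}\label{thm:LQ}
Consider \eqref{eq:LQ}, and let $\Sigma$ be the covariance matrix of $\nu$. The value function is finite everywhere if and only if (S) holds. In that case there is a negative definite solution $k_2$ of
\begin{equation}\label{eq:ric}
\begin{gathered}
\rho k_2=A^\top k_2+k_2A+C^\top k_2C-M+\Theta^\top\Gamma\Theta,\\
\Gamma=N-D^\top k_2D,\qquad\Theta=\Gamma^{-1}(B^\top k_2+D^\top k_2C-R),
\end{gathered}
\end{equation}
such that $V(x)=\frac12x^\top k_2x+k_1\cdot x+k_0$, where
\begin{align*}
k_1&=-\big(\rho I-(A+B\Theta)^\top\big)^{-1}(P+\Theta^\top L),\\
k_0&=\frac1{2\rho}\Big[(B^\top k_1-L)^\top\Gamma^{-1}(B^\top k_1-L)+\lambda^2\tr(\Gamma^{-1}\Sigma)\Big].
\end{align*}
Let $\Pi^*(x)$ be the law of
\begin{equation}\label{eq:LQpolicy}
\Theta x+\Gamma^{-1}(B^\top k_1-L)+\lambda\Gamma^{-1}Z .
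\end{equation}
The closed-loop SDE has a unique strong solution, which is admissible. An admissible control is optimal if and only if $\Pi_t=\Pi^*(X_t)$ a.e.
\end{theorem}

\begin{proof}
Assume (S). Consider the classical undiscounted LQ problem with coefficients $(A-\rho I/2,B,C,D)$, weights $(M,R,N)$ and no linear terms. Its square-integrable state--control pairs from a given initial state form a non-empty closed affine space. Its cost is the square of an equivalent Hilbert norm, so the minimum is attained, and it is positive for a non-zero initial state. By \citet[Theorem 4.3]{SY18}, a stabilizable LQ problem that is solvable from every initial state has a quadratic value function, whose matrix is a stabilizing solution of the algebraic Riccati equation. Let $k_2$ be the negative of this matrix. Then $k_2<0$ solves \eqref{eq:ric}, $\Gamma>0$, and (S) holds with $\Theta_0=\Theta$. In particular, the eigenvalues of $A+B\Theta$ have real parts below $\rho/2$, so $k_1$ is well defined.

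Let $v$ be the quadratic function in the statement. Then $f(x,\nabla v,\nabla^2v;u)$ equals
$$-\tfrac12u^\top\Gamma u+u\cdot(\Gamma\Theta x+B^\top k_1-L)+\tfrac12x^\top(A^\top k_2+k_2A+C^\top k_2C-M)x+x\cdot(A^\top k_1-P).$$
By Example \ref{ex:clip}, the unique maximizer is $\Pi^*(x)$. Evaluating \eqref{eq:static} and comparing coefficients shows that $v$ solves \eqref{eq:HJB}.

The closed-loop drift is affine. The closed-loop diffusion matrix is positive semidefinite and quadratic in $x$, so its square root is Lipschitz (\citealp[Theorem 5.2.3]{SV79}). Hence there is a unique strong solution. The function $v$ is bounded above, and $g(x,\Pi)\le c'-c(|x|^2+\|\Pi\|^2)$ for some $c,c'>0$. So \eqref{eq:ito} with $\Lambda=0$ gives \eqref{eq:adm}. Lemma \ref{lem:ver}(i) now yields $V=v$ and the description of the optimal controls.

Conversely, suppose that $V$ is finite everywhere. Take an admissible control $(\Pi^i,X^i)$ from each standard basis vector of $\R^n$, and put
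$$S=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix}=\sum_{i=1}^n\E\int_0^\infty e^{-\rho t}\int_{\R^d}\begin{pmatrix}X^i_t\\u\end{pmatrix}\begin{pmatrix}X^i_t\\u\end{pmatrix}^{\!\top}\Pi^i_t(\d u)\,\d t .$$
Continuity of the paths gives $S_{11}>0$, and It\^o's formula gives
$$\rho S_{11}=I+(AS_{11}+BS_{21})+(AS_{11}+BS_{21})^\top+(C\ \ D)\,S\,(C\ \ D)^\top .$$
Let $\Theta_0=S_{21}S_{11}^{-1}$ and
$$\mathcal LY=(A+B\Theta_0)Y+Y(A+B\Theta_0)^\top+(C+D\Theta_0)Y(C+D\Theta_0)^\top .$$
Since $S\ge0$, we have $S_{22}\ge\Theta_0S_{11}\Theta_0^\top$. Hence $\mathcal LS_{11}\le\rho S_{11}-I\le\rho'S_{11}$ for some $\rho'<\rho$. The semigroup $e^{t\mathcal L}$ propagates the second moment matrix of the SDE in (S), so it preserves the order of symmetric matrices. Therefore $e^{t\mathcal L}S_{11}\le e^{\rho't}S_{11}$. Every matrix $xx^\top$ is bounded by a multiple of $S_{11}$, and (S) follows.
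\end{proof}

For $n=d=1$, formula \eqref{eq:LQpolicy} is the policy of \cite{HWZ23}.\footnote{Our $k_1$ solves the same linear equation as theirs. The closed form printed in the August 2022 version omits the term $Lk_2(B+CD)$ from the numerator.} They assume
$$\rho>2A+C^2+\max\Big\{\frac{D^2R^2-2NR(B+CD)}N,\,0\Big\}.$$
Condition (S) only requires $2(A+B\Theta_0)+(C+D\Theta_0)^2<\rho$ for some $\Theta_0$. If $D\ne0$, this means
$$\rho>2A+C^2-\frac{(B+CD)^2}{D^2}.$$
It holds for every $\rho>0$ if $D=0$ and $B\ne0$, and it reduces to $\rho>2A+C^2$ if $B=D=0$.

\section{Conclusion}\label{sec:7}

Choquet regularization leads to a general rule for exploration: draw $Z$ from the reference law and maximize the Hamiltonian tilted by $\lambda Z\cdot u$. The rule needs no normalizing constant, and it applies to constrained and multi-dimensional actions. The noise it creates makes the value function twice differentiable even when the volatility can be switched off, although Proposition \ref{prop:sharp} shows that the margin is narrow.

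Two questions are left open. The proof of Proposition \ref{prop:key} is one-dimensional, and we do not know whether (A4) can be dropped when $n\ge2$. Also, outside the LQ case we obtain the optimal state process as a weak solution, and strong solutions only for nearly optimal policies. It would be useful to know for which reference laws the optimal closed-loop equation has pathwise uniqueness.

\end{document}
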